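# The Minimax Sample Complexity of Learning to Stabilize a Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy transitions of an unknown linear system are needed to compute a controller that stabilizes it. For systems with $n$ states, $p\le n$ inputs, and optimal quadratic cost at most $J$ at a fixed decay rate, existing guarantees require order $nJ$ samples or more. We show that the minimax sample complexity is $\sqrt p\,J$, up to logarithmic factors. Our algorithm fits two independent models, uses one in the state equation and the other in the adjoint equation, and solves a single linear system. The lower bound holds against all linear controllers, including time-varying ones with unbounded memory. Above this threshold we also determine the minimax cost attainable from $N$ samples, which is $J+pJ^2/N$ up to logarithmic factors. Finally, we prove that certainty equivalence and standard robust synthesis do not attain these rates.

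## 1 Introduction

Most algorithms for learning linear quadratic control must be initialized with a stabilizing controller. Finding one from data is therefore a basic statistical problem. The usual solution estimates the dynamics until the error is smaller, in operator norm, than the robustness margin of a good controller. This makes the sample size a product of the state dimension and a sensitivity parameter. Known lower bounds show that the sensitivity matters, but they leave open whether the dimension must multiply it. In this paper we determine the minimax rate for independent Gaussian transitions. The correct multiplier is the square root of the number of inputs.

**Related Work.** We group the closest results into three categories. Below, $P$ is the Riccati solution defined in Section 2, and $J$ is a bound on its trace.

*Identification followed by synthesis:* Dean et al. [7] combine least squares on independent rollouts with robust synthesis. Certainty equivalence is analyzed in [13, 16], and domain randomization in [9]. The sharpest general stabilization guarantee we know of comes from the small-gain argument of [7]. At a fixed decay rate it needs $\widetilde O((n+p)\|P\|)$ samples, which is $\widetilde O(nJ)$ in the worst case. Other methods learn only the unstable subspace [10, 17]. They use different access to the system and depend on further spectral properties of the dynamics.

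*Lower bounds:* Tsiamis et al. [18] gave the first sample complexity lower bounds for stabilization. Zeng et al. [20] extended them to non-degenerate noise. Both exhibit two systems that no static gain stabilizes simultaneously, and use them to separate polynomial from exponential complexity. Dynamic feedback can help with simultaneous stabilization [21], so it is desirable to cover it in a lower bound. Lee et al. [12] bound the excess cost of offline LQR from below in a local minimax sense.

*Many weak instruments:* Sample splitting is a classical way to remove the bias of instrumental variable estimators [1]. With $p$ instruments, consistent estimation requires signal strength beyond $\sqrt p$ [5, 15]. The same threshold governs detection of a Gaussian mean [11]. These results concern static estimation and testing. Stabilization requires controlling the error around a feedback loop, at all frequencies at once.

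**Contributions.** We give a polynomial-time algorithm that stabilizes the system from
$$\widetilde O\big(\operatorname{tr}P+\sqrt p\,\|P\|_F\big)$$
samples. The quantity in parentheses is at most $2n\|P\|$. It is smaller by a factor of order $n/\sqrt p$ when a few eigenvalues dominate $P$, as happens when a large system has one weakly actuated unstable mode.

On the class $\operatorname{tr}P\le J$, we prove that (i) $\Omega(\sqrt p\,J)$ samples are necessary for stabilization, and (ii) the cost achieved by our algorithm is minimax optimal above the threshold. Both statements match our upper bounds up to logarithmic factors at a fixed decay rate.

Finally, we show that the gap to earlier methods is real. Robust synthesis over a standard confidence ball needs $\Omega(nJ)$ samples on this class, and so does certainty equivalence when $p=n$.

## 2 Problem Statement and Preliminaries

The unknown system is
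$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_n),\tag{2.1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and $1\le p\le n$. Write $d=n+p$, $\Theta=[A\;\;B]$, $\xi_t=(x_t,u_t)$ and $E=[I_n\;\;0]$.

The learner receives $N$ independent transitions
$$(\xi_i,\ \Theta\xi_i+w_i),\qquad \xi_i\sim\mathcal N(0,I_d),\quad w_i\sim\mathcal N(0,I_n),$$
with $w_i$ independent of $\xi_i$. Each is the second step of a rollout that starts at the origin, applies a zero input, and then applies a Gaussian input. We take $N$ to be even.

A *linear controller* is any rule $u_t=\sum_{s\le t}K_{t,s}x_s$. It is *time-invariant* (LTI) if it has a finite-dimensional time-invariant state-space realization started at zero. An LTI controller $\mathbf K$ *stabilizes* $\Theta$ if the joint closed-loop matrix has spectral radius below one. In that case we set
$$\mathsf{Cost}(\Theta,\mathbf K)=\lim_{t\to\infty}\mathbb E\big[\|x_t\|^2+\|u_t\|^2\big],$$
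and otherwise the cost is infinite. Nonlinear controllers are excluded because they can keep learning after deployment.

Fix a decay rate $\rho\in[1/2,1)$. If $(A/\rho,B/\rho)$ is stabilizable, let $P=P_\rho(\Theta)\succeq I$ be its Riccati solution for identity weights. Equivalently,
$$x^\top Px=\min\sum_{t\ge0}\rho^{-2t}\|\xi_t\|^2,$$
where the minimum is over noise-free trajectories from $x_0=x$. If $K_\rho$ is the optimal gain, then
$$\Psi_t:=\begin{bmatrix}I\\K_\rho\end{bmatrix}\Big(\frac{A+BK_\rho}{\rho}\Big)^t\quad\text{satisfies}\quad\sum_{t\ge0}\Psi_t^\top\Psi_t=P.\tag{2.2}$$
Thus $\operatorname{tr}P$ is the optimal LQR cost with a prescribed decay rate. For every stabilizable system it is finite once $\rho$ is close enough to one. Our minimax results concern the class
$$\mathcal C(J)=\{\Theta\in\mathbb R^{n\times d}:\operatorname{tr}P_\rho(\Theta)\le J\}.$$

The letters $c,C$ denote positive universal constants that may change between occurrences. The notation $\widetilde O$ hides logarithms and powers of $1/(1-\rho)$.

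### 2.1 Preliminaries: Truncated System Responses

Let $q$ be the delay variable. For a matrix function $X(q)$ analytic on the closed unit disk, $\|X\|_{\mathcal H_\infty}$ is its largest operator norm on the disk. The quantity $\|X\|_{\mathcal H_2}^2$ is the mean of $\|X(q)\|_F^2$ on the unit circle. It equals the sum of the squared Frobenius norms of the Taylor coefficients.

System Level Synthesis [19] describes a controller by its intended impulse response. Let $\widehat\Theta=\Theta+\Delta$ be a model, and let $\Phi_0,\dots,\Phi_H\in\mathbb R^{d\times n}$ satisfy
$$E\Phi_0=I,\qquad E\Phi_{t+1}=\widehat\Theta\Phi_t\quad(0\le t<H).\tag{2.3}$$
Split $\Phi_t$ into state rows $\Phi_t^x$ and input rows $\Phi_t^u$. The associated LTI controller is
$$v_t=x_t-\sum_{s=1}^{H-1}\Phi^x_sv_{t-s},\qquad u_t=\sum_{s=0}^{H-1}\Phi^u_sv_{t-s}.\tag{2.4}$$
The next lemma is the robustness identity of Matni et al. [14], with the terminal residual $V$ treated as in Dean et al. [8]. Appendix A gives a short proof.

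**Lemma 2.1.** *Let $\Phi(q)=\sum_{t<H}\Phi_tq^t$ and $V=E\Phi_H$. If $I+q\Delta\Phi(q)-q^HV$ is invertible for all $|q|\le1$, then the controller (2.4) stabilizes $\Theta$, and its cost is*
$$\big\|\Phi\,(I+q\Delta\Phi-q^HV)^{-1}\big\|_{\mathcal H_2}^2.$$

## 3 Algorithm and Guarantees

Let $h=H+1$, and let $e_0,\dots,e_H$ be the standard basis of $\mathbb R^h$. Let $Z$ be the shift with $Ze_t=e_{t+1}$ for $t<H$ and $Ze_H=0$. Define
$$T(\Theta)=I_h\otimes E-\rho^{-1}Z\otimes\Theta,\qquad \iota=e_0\otimes I_n.$$
If $Y$ stacks the matrices $\rho^{-t}\Phi_t$, then (2.3) reads $T(\widehat\Theta)Y=\iota$.

> **Algorithm 1: Split-Sample Synthesis**
>
> **Require:** $N$ transitions, decay rate $\rho$, failure probability $\delta\in(0,1/2)$.
>
> 1. Set $H=\lceil 10\log(N/\delta)/(1-\rho)\rceil$.
> 2. Split the data in half, and compute the least squares estimates $\widehat\Theta_1,\widehat\Theta_2$.
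> 3. With $T_j=T(\widehat\Theta_j)$, compute $Y=T_2^\top(T_1T_2^\top)^{-1}\iota$.
> 4. Let $Y_t$ be the $t$-th block of $Y$. Return the controller (2.4) with $\Phi_t=\rho^tY_t$.

If the two estimates were equal, Line 3 would solve a finite-horizon LQR problem for the estimated system. Algorithm 1 instead uses $\widehat\Theta_1$ in the state equation $T_1Y=\iota$ and $\widehat\Theta_2$ in the adjoint equation $Y=T_2^\top\Lambda$. It needs no knowledge of $P$ and takes $O(Nd^2+H^3d^3)$ arithmetic operations.

### 3.1 Sample Complexity Upper Bounds

Our guarantee depends on the system only through
$$\kappa=\operatorname{tr}P+\sqrt p\,\|P\|_F.$$

**Theorem 3.1.** *Suppose that $(A/\rho,B/\rho)$ is stabilizable and $N\ge CH^4\kappa$. With probability at least $1-\delta$, Algorithm 1 is well defined, its output $\mathbf K$ stabilizes $\Theta$, and*
$$\mathsf{Cost}(\Theta,\mathbf K)\le2\operatorname{tr}P+CH^6\frac{\kappa^2}{N}.$$

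An informal example shows where $\sqrt p$ comes from. Take one unstable mode $x_{t+1}=ax_t+b^\top u_t$ with $b$ small, so that $P$ is of order $\|b\|^{-2}$. The plug-in rule $u=-ax\,\hat b/\|\hat b\|^2$ applies too little gain, because $\|\hat b\|^2$ has bias of order $p/N$. The split rule $u=-ax\,\hat b_2/(\hat b_1^\top\hat b_2)$ has an unbiased denominator, whose quadratic error term is only of order $\sqrt p/N$.

For a general system, the difficulty is that the estimation error may be much larger than the distance to an unstabilizable system. No bound that holds uniformly over errors of that size can succeed. We instead combine the state equation, the adjoint equation and the true feedback loop into one fixed-point equation $z=f+L_qz$. The norm of $L_q$ may be large, but its powers decay. Indeed, computing $L_q^kz$ for a fixed $z$ probes the Gaussian errors in only $O(kH)$ directions, and on those directions each step is a contraction. Appendices B–D give the proof.

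### 3.2 Lower Bounds and the Minimax Cost

**Theorem 3.2.** *Let $J\ge Cn$, and consider any learner, possibly randomized.*

*(a) Suppose that the learner returns a linear controller and $N\le c\sqrt p\,J$. There is $\Theta\in\mathcal C(J)$ for which, with probability at least $2/3$, the noise-free closed loop has an unbounded trajectory.*

*(b) Suppose that the learner returns an LTI controller $\mathbf K$. For every $N$ there is $\Theta\in\mathcal C(J)$ for which, with probability at least $2/3$,*
$$\mathsf{Cost}(\Theta,\mathbf K)\ge c\Big(J+\frac{pJ^2}{N}\Big).$$

To prove (a), we construct a prior whose posterior spreads along quadratic curves through an unstabilizable system. Under any linear controller, the state is a polynomial in the curve parameter. Remez's inequality prevents these polynomials from staying bounded on most of the curve. The details are in Appendix E.

On $\mathcal C(J)$ we have $\kappa\le2\sqrt p\,J$ and $p\le J$. The two theorems therefore give the following.

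**Corollary 3.3.** *Let $J\ge Cn$. Let $N_\star$ be the least sample size at which some learner returns a stabilizing LTI controller with probability at least $1-\delta$ on every system in $\mathcal C(J)$. Then*
$$c\sqrt p\,J\le N_\star\le\frac{C\sqrt p\,J}{(1-\rho)^4}\log^4\frac{J}{\delta(1-\rho)}.$$

They also determine the minimax cost in three regimes. For fixed $\rho$, both the boundaries and the values below hold up to logarithmic factors.

| Sample size | Minimax cost on $\mathcal C(J)$ |
|---|---|
| $N\lesssim\sqrt p\,J$ | $\infty$ |
| $\sqrt p\,J\lesssim N\lesssim pJ$ | $pJ^2/N$ |
| $N\gtrsim pJ$ | $J$ |

In particular, achieving cost $O(J)$ takes about $\sqrt p$ times as many samples as achieving stability.

## 4 Comparison with Standard Designs

Let $\widehat\Theta$ be the least squares estimate from all $N$ samples. The next result is proved in Appendix F.

**Proposition 4.1.** *Let $J\ge2n$ and $Cn\le N\le cnJ$. There is $\Theta\in\mathcal C(J)$ for which the following hold with probability at least $0.9$.*

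*(a) The operator norm ball of radius $2\|\widehat\Theta-\Theta\|$ around $\widehat\Theta$ contains an unstabilizable system. Hence robust synthesis over this ball, or any larger set, is infeasible.*

*(b) If $p=n$, the optimal LQR gain for $\widehat\Theta$ with identity weights does not stabilize $\Theta$.*

For example, let $p=n$ and let $J$ be a large constant multiple of $n$. Both standard designs then fail with $cn^2$ samples, while Algorithm 1 succeeds with $\widetilde O(n^{3/2})$. With one input and the same $J$, robust synthesis still fails with $cn^2$ samples, while Algorithm 1 succeeds with $\widetilde O(n)$.

## 5 Conclusions and Future Work

At a fixed decay rate, stabilizing a system of optimal cost at most $J$ takes $\sqrt p\,J$ independent transitions in the worst case, up to logarithms. The same algorithm attains the minimax cost above this threshold. It succeeds at sample sizes where the usual confidence set still contains unstabilizable systems.

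Some questions remain open. Our bounds do not match in $1/(1-\rho)$, and our dependence on this factor is worse than that of the small-gain bound. The lower bound uses systems where one eigenvalue dominates $P$, so it does not show that $\kappa$ is necessary for every spectrum. Algorithm 1 returns a dynamic controller, and we do not know whether a static gain can be learned at the same rate. Actively chosen inputs, single trajectories and non-Gaussian noise also need further arguments.

## A The Closed-Loop Response

*Proof of Lemma 2.1.* Since $\Phi_0^x=I$, equation (2.4) says that $\xi_t=\sum_{s<H}\Phi_sv_{t-s}$. By (2.3),
$$x_{t+1}=\widehat\Theta\xi_t-\Delta\xi_t+w_t=\sum_{s=1}^H\Phi_s^xv_{t+1-s}-\Delta\xi_t+w_t.$$
Substituting into the definition of $v_{t+1}$ gives
$$v_{t+1}+\Delta\sum_{s<H}\Phi_sv_{t-s}-Vv_{t+1-H}=w_t.$$
This autoregression is stable because its lag polynomial $I+q\Delta\Phi(q)-q^HV$ is invertible on the closed disk. Its state $(v_t,\dots,v_{t-H+1})$ is an invertible linear function of the closed-loop state $(x_t,v_{t-1},\dots,v_{t-H+1})$, so the closed loop is stable. The transfer function from $w$ to $\xi$ is $q\Phi(I+q\Delta\Phi-q^HV)^{-1}$, which gives the cost. ∎

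## B Synthesis Results

This section is deterministic. Let $T=T(\Theta)$ and $\boldsymbol\Psi=\sum_{t=0}^HZ^t\otimes\Psi_t$. Since $E\Psi_0=I$ and $E\Psi_{t+1}=\rho^{-1}\Theta\Psi_t$, we have $T\boldsymbol\Psi=I$. Hence $T$ has full row rank, and we may define
$$W=(TT^\top)^{-1},\qquad R=T^\top W,\qquad\Pi=I-RT.$$
Here $\Pi$ is the orthogonal projection onto $\ker T$, which has dimension $hp$. Let $\alpha>0$ satisfy $\alpha^2=\sqrt{hp}/(h\|P\|_F)$, and set
$$S_1=\begin{bmatrix}R\\\alpha W\end{bmatrix},\qquad S_2=\begin{bmatrix}-\Pi/\alpha\\R^\top\end{bmatrix},\qquad S=[S_1\;\;S_2],\qquad F=S_1\iota.$$

**Lemma B.1.** *We have $\|R\iota\|_F^2\le\operatorname{tr}P$ and $\|F\|_F^2\le\|S\|_F^2\le2h^{3/2}\kappa$.*

*Proof.* By (2.2), each of the $h$ block columns $\boldsymbol\Psi^{(t)}$ of $\boldsymbol\Psi$ satisfies $\boldsymbol\Psi^{(t)\top}\boldsymbol\Psi^{(t)}\preceq P$. Also $R=RT\boldsymbol\Psi=(I-\Pi)\boldsymbol\Psi$. Therefore $\|R\iota\|_F^2\le\operatorname{tr}P$ and $\|R\|_F^2\le h\operatorname{tr}P$.

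Next, $W=R^\top R\preceq\boldsymbol\Psi^\top\boldsymbol\Psi$. The Frobenius norm is monotone on positive semidefinite matrices, so
$$\|W\|_F\le\|\boldsymbol\Psi\boldsymbol\Psi^\top\|_F\le\sum_t\|\boldsymbol\Psi^{(t)}\boldsymbol\Psi^{(t)\top}\|_F\le h\|P\|_F.$$
Since $\|\Pi\|_F^2=hp$, we obtain
$$\|S\|_F^2\le2h\operatorname{tr}P+\frac{hp}{\alpha^2}+\alpha^2h^2\|P\|_F^2=2h\operatorname{tr}P+2h^{3/2}\sqrt p\,\|P\|_F.$$
Finally, $F$ is a submatrix of $S$. ∎

We now combine the synthesis equations with the feedback loop. Put $\Delta_j=\widehat\Theta_j-\Theta$, and define
$$o(q)=\sum_{t<H}(\rho q)^te_t,\qquad O(q)=o(q)^\top\otimes I_d,\qquad Z_q=\rho^{-1}Z-q\,e_0\,o(q)^\top.$$
Transposes are taken without conjugation. The response computed by Algorithm 1 is $\Phi(q)=O(q)Y$. The two terms of $Z_q$ have orthogonal ranges, so for $|q|\le1$,
$$\|O(q)\|^2\le H,\qquad\|Z_q\|^2\le\rho^{-2}+\frac1{1-\rho^2}\le\frac{3}{1-\rho}=:\zeta^2.\tag{B.1}$$
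Define the square matrix of size $h(d+n)$
$$L_q=\big[\,S_1(Z_q\otimes\Delta_1)\quad S_2(\rho^{-1}Z^\top\otimes\Delta_2^\top)\,\big].$$
It is a polynomial in $q$ of degree at most $H$.

**Lemma B.2.** *Suppose that $I-L_q$ is invertible for all $|q|\le1$. Let $X(q)$ consist of the first $hd$ rows of $(I-L_q)^{-1}F$, and let $\Xi(q)=I-q\Delta_1O(q)X(q)$. Then $T_1T_2^\top$ is invertible, and*
$$X(0)=Y,\qquad(I+q\Delta_1\Phi)^{-1}=\Xi,\qquad\Phi\,\Xi=OX.$$

*Proof.* Direct multiplication shows that
$$\begin{bmatrix}I&-T^\top\\T&0\end{bmatrix}^{-1}=\begin{bmatrix}\Pi&R\\-R^\top&W\end{bmatrix}.$$
Consider the equations
$$y=T_2^\top\lambda,\qquad(T-Z_q\otimes\Delta_1)y=f.\tag{B.2}$$
They can be rewritten as
$$y-T^\top\lambda=-(\rho^{-1}Z^\top\otimes\Delta_2^\top)\lambda,\qquad Ty=f+(Z_q\otimes\Delta_1)y.$$
Applying the inverse above shows that (B.2) holds if and only if $z=(y,\alpha\lambda)$ satisfies $z=S_1f+L_qz$.

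At $q=0$ we have $T-Z_0\otimes\Delta_1=T_1$. If $T_1T_2^\top\lambda=0$, then $z=(T_2^\top\lambda,\alpha\lambda)$ is a fixed point of $L_0$, so $\lambda=0$. Thus $T_1T_2^\top$ is invertible.

For general $q$ we have $T-Z_q\otimes\Delta_1=T_1+q\iota\Delta_1O(q)$. Apply (B.2) with $f$ ranging over the columns of $\iota$. This shows that the columns of $X(q)$ lie in the range of $T_2^\top$ and that $T_1X(q)=\iota\,\Xi(q)$. Hence $X=Y\Xi$, which gives $X(0)=Y$ and $OX=\Phi\Xi$. The definition of $\Xi$ now reads $(I+q\Delta_1\Phi)\Xi=I$. ∎

## C Estimation

Let $\Gamma_j=\sum_i\xi_i\xi_i^\top$ be the Gram matrix of the $j$-th half of the data. Conditionally on all the regressors $\xi_i$,
$$\Delta_j=G_j\Gamma_j^{-1/2},$$
where $G_1,G_2\in\mathbb R^{n\times d}$ are independent and *standard Gaussian*, meaning that their entries are i.i.d. $\mathcal N(0,1)$. Throughout this section we condition on regressors for which $\Gamma_1,\Gamma_2\succeq(N/4)I$.

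Powers of a nonsymmetric random matrix can be much smaller than the powers of its norm [2]. We establish such a bound for $L_q$ by sequential Gaussian conditioning, as in Bolthausen [3].

**Lemma C.1.** *Let $M_1,M_2$ be independent standard Gaussian matrices. A procedure requests $m$ products $M_1v$ and $m$ products $M_2v$ in a fixed order. Each real query vector $v$ may depend on the earlier answers. On an enlarged probability space, there are standard Gaussian matrices $U_j$ with $m$ columns, and random matrices $Q_j$ with $\|Q_j\|\le1$, such that $M_jv=U_jQ_jv$ for every query to $M_j$.*

*Proof.* At the $i$-th query to $M_j$, project the query onto the orthogonal complement of the earlier queries to $M_j$. If the projection is nonzero, normalize it to a unit vector $a_i$, and let the $i$-th column of $U_j$ be $M_ja_i$. Otherwise set $a_i=0$ and draw that column as a fresh standard Gaussian vector.

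By rotation invariance and induction, given the past, the restrictions of $M_1,M_2$ to the complements of their queried subspaces are independent standard Gaussian maps. Each new column is therefore standard Gaussian given the past, so $U_j$ is standard Gaussian.

Let $Q_j$ have rows $a_i^\top$. Its nonzero rows are orthonormal and span all queries to $M_j$. This gives both remaining claims. ∎

**Lemma C.2.** *Let $M$ be a fixed real matrix, and let $U$ be a standard Gaussian matrix of compatible size with $m$ columns. With probability at least $1-e^{-m}$,*
$$\|M(I_h\otimes U)\|_F^2\le8m\|M\|_F^2.$$

*Proof.* Let $M^{(t)}$ be the block columns of $M$. The left side equals $\operatorname{tr}\big(U^\top(\sum_tM^{(t)\top}M^{(t)})U\big)$. After diagonalizing the sum, this is $\|M\|_F^2$ times a convex combination $\chi$ of $\chi^2_m$ variables. Jensen's inequality gives $\mathbb Ee^{\chi/4}\le2^{m/2}$. Hence $\mathbb P(\chi>8m)\le2^{m/2}e^{-2m}\le e^{-m}$. ∎

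**Proposition C.3.** *Fix a vector $z$, a point $|q|\le1$ and an integer $k\ge1$. Set*
$$m=2kh,\qquad\theta^2=32m\zeta^2\|S\|_F^2/N.$$
*With probability at least $1-2e^{-m}$, we have $\|L_q^jz\|\le\theta^j\|z\|$ for all $0\le j\le k$.*

*Proof.* Put $S_2'=S_2(\rho^{-1}Z^\top\otimes\Gamma_2^{-1/2})$. Then $\|S_2'\|_F\le2\zeta\|S_2\|_F/\sqrt N$. One step of the iteration maps $(y,\mu)$ to
$$S_1(I_h\otimes G_1)(Z_q\otimes\Gamma_1^{-1/2})y+S_2'(I_h\otimes G_2^\top)\mu.$$
After separating real and imaginary parts, this step uses $2h$ queries to $G_1$ and $2h$ queries to $G_2^\top$. All of them are determined by earlier answers.

By Lemma C.1, during the first $k$ steps we may replace $G_1$ by $U_1Q_1$ and $G_2^\top$ by $U_2Q_2$. The new iterate therefore has norm at most
$$\frac{2\zeta}{\sqrt N}\|S_1(I_h\otimes U_1)\|\,\|y\|+\|S_2'(I_h\otimes U_2)\|\,\|\mu\|.$$
Apply Lemma C.2 to $S_1$ and to $S_2'$. With probability at least $1-2e^{-m}$, at every one of the $k$ steps the last display is at most
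$$\frac{2\zeta\sqrt{8m}}{\sqrt N}\big(\|S_1\|_F\|y\|+\|S_2\|_F\|\mu\|\big)\le\theta\,\|(y,\mu)\|.\qquad∎$$

## D Stability and Cost Analysis

We use the following standard fact [6, Theorem II.13]. For a standard Gaussian $m_1\times m_2$ matrix, each of the bounds
$$\sigma_{\max}\le\sqrt{m_1}+\sqrt{m_2}+t,\qquad\sigma_{\min}\ge\sqrt{m_1}-\sqrt{m_2}-t\quad(m_1\ge m_2)\tag{D.1}$$
fails with probability at most $e^{-t^2/2}$.

*Proof of Theorem 3.1.* Let $\ell=\log(N/\delta)\ge1$ and $k=\lceil2\ell\rceil\le3\ell$. Then $k\le k\zeta^2\le H$. Lemma B.1 gives
$$\|S\|_F^2\le CH^{3/2}\kappa,\qquad\theta^2\le CH^{7/2}\kappa/N.\tag{D.2}$$
Since $\kappa\ge n$, a large enough constant in the assumption on $N$ ensures that
$$\theta\le\tfrac14,\qquad\|S\|_F\le\tfrac12\sqrt N,\qquad(kH+1)\big(h(d+n)+n\big)\le N.\tag{D.3}$$

*The good event.* We have $N\ge C(d+\log(1/\delta))$. By (D.1), both Gram matrices dominate $(N/4)I$ except with probability $\delta/4$. By Markov's inequality, $\|G_1\|_F^2\le4nd/\delta$ except with probability $\delta/4$. On these events $\|G_1\|\le N/\delta$, so $\|\Delta_1\|\le2\sqrt N/\delta$.

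Apply Proposition C.3 with $q$ ranging over the $(kH+1)$-th roots of unity. Let $z$ range over the standard basis vectors and the columns of $F$. By (D.3) there are at most $N$ pairs, so the failure probability is at most $2Ne^{-m}\le\delta/2$. From now on we assume that all these events hold.

*Inverting $I-L_q$.* For a matrix polynomial of degree at most $kH$, the squared $\mathcal H_2$ norm equals the average squared Frobenius norm over those roots of unity. By Cauchy–Schwarz, its $\mathcal H_\infty$ norm is at most $\sqrt{kH+1}$ times its $\mathcal H_2$ norm. Hence for $0\le j\le k$,
$$\|L_q^jF\|_{\mathcal H_2}\le\theta^j\|F\|_F,\qquad\|L_q^j\|_{\mathcal H_\infty}\le\sqrt{(kH+1)h(d+n)}\;\theta^j\le\sqrt N\,\theta^j.$$
In particular, $\|L_q^k\|_{\mathcal H_\infty}\le\sqrt N\,4^{-k}\le1/2$. So $I-L_q$ is invertible on the closed disk, and
$$(I-L_q)^{-1}=(I-L_q^k)^{-1}\sum_{j=0}^{k-1}L_q^j,\qquad(I-L_q)^{-1}F-F=(I-L_q^k)^{-1}\sum_{j=1}^kL_q^jF.$$
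Lemma B.2 applies, and the algorithm is well defined. The first $hd$ rows of $F$ form $R\iota$. Summing the geometric series gives
$$\|X\|_{\mathcal H_\infty}\le3\sqrt N\,\|F\|_F\le2N,\qquad\|X-R\iota\|_{\mathcal H_2}\le3\theta\|S\|_F.\tag{D.4}$$

*The terminal residual.* By (B.1) and (D.4),
$$\|\Xi\|_{\mathcal H_\infty}\le1+\frac{2\sqrt N}{\delta}\sqrt H\cdot2N\le\frac{5N^2}{\delta},\qquad\|V\|\le\rho^H\|X(0)\|\le2N\Big(\frac\delta N\Big)^{10}.$$
Thus $\|V\Xi\|_{\mathcal H_\infty}\le1/10$. It follows that
$$I+q\Delta_1\Phi-q^HV=(I-q^HV\Xi)\,\Xi^{-1}$$
is invertible on the closed disk. Since $T_1Y=\iota$, Lemma 2.1 applies with $\Delta=\Delta_1$, and the controller stabilizes $\Theta$.

*The cost.* By Lemma B.1, $\|OR\iota\|_{\mathcal H_2}^2\le\|R\iota\|_F^2\le\operatorname{tr}P$. Lemmas 2.1 and B.2, together with (D.4), give
$$\sqrt{\mathsf{Cost}(\Theta,\mathbf K)}=\|OX(I-q^HV\Xi)^{-1}\|_{\mathcal H_2}\le\frac{10}9\Big(\sqrt{\operatorname{tr}P}+3\sqrt H\,\theta\|S\|_F\Big).$$
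Square this bound using $(x+y)^2\le\frac32x^2+3y^2$, and apply (D.2). ∎

## E Lower Bounds

In this appendix and the next, $e_1$ is the first coordinate vector of $\mathbb R^n$. For $a>1$ and $b\in\mathbb R^p$, let $\Theta_b$ be the system with
$$A=a\,e_1e_1^\top,\qquad B=e_1b^\top.$$
If $b\ne0$, the input $u=-a(e_1^\top x)b/\|b\|^2$ sends any state $x$ to zero in one step. Hence $\operatorname{tr}P_\rho(\Theta_b)\le n+a^2/\|b\|^2$. For $J\ge2n$ this gives
$$\|b\|^2\ge2a^2/J\quad\Longrightarrow\quad\Theta_b\in\mathcal C(J).\tag{E.1}$$

**Lemma E.1.** *Let $N'=C(N+p)$ and $y\sim\mathcal N(b,I_p/N')$. For every learner there is a randomized function of $y$ whose law, for each $b$, is within total variation distance $0.01$ of the learner's output on $\Theta_b$.*

*Proof.* Let $\mathsf U\in\mathbb R^{N\times p}$ contain the observed inputs. After subtracting the known contribution of $A$, the only part of the data that depends on $b$ is $\mathsf Ub+w$, where $w\sim\mathcal N(0,I_N)$. Simulate everything else, including $\mathsf U$. By (D.1), $\|\mathsf U\|^2\le N'$ with probability at least $0.99$. On that event, for an independent standard Gaussian vector $w'$, the vector
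$$\mathsf Uy+(I-\mathsf U\mathsf U^\top/N')^{1/2}w'$$
has the required conditional law. ∎

We also use Remez's inequality [4, Section 5.1] in the following form. If $\pi$ is a real polynomial of degree at most $D$, and $\mathcal E\subseteq[0,1]$ has Lebesgue measure $|\mathcal E|>0$, then
$$\max_{[0,1]}|\pi|\le(4/|\mathcal E|)^D\sup_{\mathcal E}|\pi|.\tag{E.2}$$

For the rest of this appendix take $a=2^{10}$. Fix a universal $c_1>0$ such that $\mathbb P(\chi_p^2<c_1p)\le0.01$ for all $p\ge1$. Set
$$\tau^2=\frac{8a^2}{c_1pJ},\qquad\nu=\tau^2N'.$$

*Proof of Theorem 3.2(a).* We have $\nu\sqrt p\le C(N+p)/(\sqrt p\,J)$. Since $p\le n$, suitable constants in the assumptions on $N$ and $J$ make this at most $0.01$.

Draw $r$ uniformly from $[1/2,1]$, and then draw
$$b\mid r\sim\mathcal N\Big(0,\frac{r^2\tau^2}{1-r^2\nu}I_p\Big).$$
The variance is at least $\tau^2/4$. By (E.1), $\Theta_b\in\mathcal C(J)$ with probability at least $0.99$.

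Replace the learner by the function of $y$ from Lemma E.1. Gaussian conditioning gives
$$y\mid r\sim\mathcal N\Big(0,\frac{I_p}{N'(1-r^2\nu)}\Big),\qquad b=r^2\nu\,y+r\tau g,\tag{E.3}$$
where $g\sim\mathcal N(0,I_p)$ is independent of $(r,y)$. For every $r$,
$$\mathrm{KL}\big(\mathcal N(0,I_p/N')\,\big\|\,\mathrm{Law}(y\mid r)\big)=\frac p2\big(-r^2\nu-\log(1-r^2\nu)\big)\le\frac{p\nu^2}2.$$
Now draw $y\sim\mathcal N(0,I_p/N')$ independently of $r$ instead, and keep the formula for $b$ in (E.3). By Pinsker's inequality, this changes all probabilities by at most $0.01$.

In the modified experiment, condition on $y$, $g$ and the learner's randomness. The controller is then fixed, and $r$ is still uniform. The noise-free trajectory from $x_0=e_1$ has the form $x_t=\pi_te_1$, where
$$\pi_0=1,\qquad\pi_{t+1}=a\pi_t+b^\top\sum_{s\le t}K_{t,s}e_1\,\pi_s.$$
By (E.3), $b$ is a quadratic polynomial in $r$ that vanishes at $r=0$. So $\pi_t$ is a polynomial in $r$ of degree at most $2t$, and $\pi_t(0)=a^t$.

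Let $\mathcal E_M=\{r\in[1/2,1]:\sup_t|\pi_t(r)|\le M\}$. If this set has positive measure, then (E.2) gives
$$a^t\le(4/|\mathcal E_M|)^{2t}M\quad\text{for all }t.$$
Hence $|\mathcal E_M|\le4/\sqrt a=1/8$. Letting $M\to\infty$ shows that the trajectory is bounded with probability at most $1/4$.

Undoing the two approximations, the original learner gives a bounded trajectory with probability at most $0.27$, averaged over the prior. The prior puts mass at least $0.99$ on $\mathcal C(J)$. So for some member of the class this probability is at most $0.27/0.99<1/3$. ∎

Part (b) needs a deterministic bound on the input energy.

**Lemma E.2.** *Every LTI controller $\mathbf K$ determines a unit vector $\omega\in\mathbb R^p$ such that, for all $b$,*
$$\mathsf{Cost}(\Theta_b,\mathbf K)\ge\frac{a^2-1}{(b^\top\omega)^2}.$$

*Proof.* Let $\mathbf k(q)$ be the controller's rational transfer function from the first state coordinate to the input. If $\mathbf k\equiv0$, the controller stabilizes no $\Theta_b$, and any $\omega$ works. Otherwise write $\mathbf k(q)=(q-1/a)^j\,\tilde{\mathbf k}(q)$, where $j\in\mathbb Z$ and $\tilde{\mathbf k}(1/a)$ is finite and nonzero. Let $\omega$ be the normalization of $\tilde{\mathbf k}(1/a)$.

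Suppose that $\mathbf K$ stabilizes $\Theta_b$. Along the noise-free trajectory from $e_1$, the functions $\pi(q)=\sum_t\pi_tq^t$ and $u(q)=\sum_tu_tq^t$ are analytic on the closed disk. They satisfy
$$u(q)=\mathbf k(q)\pi(q),\qquad(1-aq)\pi(q)=1+q\,b^\top u(q).$$
The first identity shows that $u(1/a)$ is a multiple of $\omega$. The second gives $b^\top u(1/a)=-a$. By Cauchy–Schwarz,
$$\frac{a^2}{(b^\top\omega)^2}=\|u(1/a)\|^2\le\frac{1}{1-a^{-2}}\sum_t\|u_t\|^2.$$
The cost is the total energy of the noise-free trajectories from the $n$ coordinate vectors. It is therefore at least $\sum_t\|u_t\|^2$. ∎

*Proof of Theorem 3.2(b).* If $N\le c\sqrt p\,J$, part (a) gives infinite cost. Assume therefore that $N>c\sqrt p\,J$, which implies $N'\le CN$.

Draw $b\sim\mathcal N(0,\tau^2I_p)$. By (E.1), $\Theta_b\in\mathcal C(J)$ with probability at least $0.99$. Apply Lemma E.1, so that $\omega$ is a randomized function of $y$. The posterior covariance of $b$ is at most $\tau^2I$, and its posterior mean has expected squared norm $p\tau^2\nu/(1+\nu)$. Hence
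$$\mathbb E(b^\top\omega)^2\le\tau^2+p\tau^2\min\{\nu,1\}\le C\min\Big\{\frac N{pJ^2},\frac1J\Big\},$$
where we used $N\ge cJ$ to absorb the term $\tau^2$.

By Markov's inequality and Lemma E.2, the cost is at least $c(J+pJ^2/N)$ with probability at least $0.9$. We lose $0.01$ for Lemma E.1 and $0.01$ for the prior mass outside $\mathcal C(J)$. Some member of the class therefore satisfies the claim. ∎

## F Failure of Standard Designs

*Proof of Proposition 4.1.* Take $\Theta=\Theta_b$ with $a=2$ and $\|b\|^2=8/J$. It lies in $\mathcal C(J)$ by (E.1). Write $\Delta=[\Delta_A\;\;\Delta_B]=\widehat\Theta-\Theta$ and $\eta=\sqrt{n/N}$.

Since $N\ge Cn$, (D.1) places the Gram matrix $\Gamma$ between $(N/2)I$ and $2NI$ with probability at least $0.99$. Given $\Gamma$, the rows of $\Delta$ are independent $\mathcal N(0,\Gamma^{-1})$ vectors. By (D.1) and the lower tail of the chi-squared distribution, there are universal constants $c_2,C_2$ such that, with probability at least $0.9$,
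$$c_2\eta\le\|\Delta\|\le C_2\eta,\qquad\text{and}\qquad\|\Delta_B^\top e_1\|\ge c_2\eta\ \text{ if }p=n.$$
The constants in the assumption $Cn\le N\le cnJ$ can be chosen to make both $\eta$ and $\|b\|/\eta$ smaller than any prescribed universal constant.

(a) We have $\|b\|\le\|\Delta\|$. So the unstabilizable system $[A\;\;0]$ is within $2\|\Delta\|$ of $\widehat\Theta$.

(b) Let $\hat b=\widehat B^\top e_1$. Then $\|\hat b\|\ge c_2\eta/2$ and $\|\widehat B\|\le2C_2\eta$. The gain $K_0=-2\hat be_1^\top/\|\hat b\|^2$ gives
$$\widehat A+\widehat BK_0=\Delta_A+ge_1^\top,\qquad g=2e_1-2\widehat B\hat b/\|\hat b\|^2.$$
Here $\|g\|\le C$ and $e_1^\top g=0$, so $(ge_1^\top)^2=0$. For small $\eta$, it follows that
$$\|\widehat A+\widehat BK_0\|\le C,\qquad\|(\widehat A+\widehat BK_0)^2\|\le\tfrac12.$$
The Riccati solution of the estimated system therefore satisfies $\|\widehat P\|\le C(1+\|K_0\|^2)\le C\eta^{-2}$. Its optimal gain obeys $\widehat K^\top\widehat K\preceq\widehat P$, so
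$$|b^\top\widehat Ke_1|\le C\|b\|/\eta\le1.$$
The true closed-loop matrix $A+B\widehat K=e_1(2e_1^\top+b^\top\widehat K)$ then has the eigenvalue $2+b^\top\widehat Ke_1\ge1$. ∎
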